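# The Slater margin governs dynamic regret under long-term constraints and subgradient feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. proved that a virtual-queue algorithm has dynamic regret $O(\sqrt{TD})$ against per-slot constrained minimizers of drift at most $D$, with or without the Slater condition. We show that the optimal regret does depend on this condition. Consider 1-Lipschitz convex functions on a set of diameter one in $\mathbb R^d$, a Slater margin $\lambda$, and deterministic learners that make $q$ first-order constraint queries per round. For $d\ge 3q$, $0\le q\lambda\le 1/8$ and known $D\in[1,T]$, the minimax regret is

$$\min\Big\{D\sqrt{d/(q\lambda)},\ \sqrt{TD}\Big\}$$

up to logarithmic factors. The lower bound holds however much the learner violates the constraints. A new algorithm attains the first term without knowing $\lambda$, with violation $\tilde O(\sqrt d\,D)$. If the violation must stay $\tilde O(\sqrt d)$ on almost static instances, the optimal regret becomes $\tilde\Theta(\min\{T,D\sqrt d/(q\lambda)\})$, for known $\lambda>0$ and $q\log(qT)\lesssim D\le qT/d$. Finally, without a margin or a known drift bound, no deterministic one-query learner has sublinear regret and violation for every sublinear drift, even in the plane.

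**Keywords:** Constrained online convex optimization; Dynamic regret; Slater condition; Lower bounds; Steiner point

## 1. Introduction

In online convex optimization (OCO) with long-term constraints, a learner selects $a_t$ from a convex set $\mathcal A$ and then receives feedback on a loss $l_t$ and a constraint $h_t$. It wants a small total loss and a small accumulated violation. In a changing environment, a natural benchmark is the sequence of per-slot constrained minimizers $a_t^*$. The difficulty of an instance is measured by the drift $\mathcal D=\sum_t\|a_t^*-a_{t-1}^*\|$.

Ding et al. [1] analyze a virtual-queue algorithm that uses one value and one subgradient of each constraint per round. For $\delta\in(0,1)$, their regret bound is $O(\max(T^\delta\mathcal D,T^{1-\delta}))$. Given a bound $D$ on the drift, it can be tuned to $O(\sqrt{TD})$. One of their main conclusions is that the Slater condition improves the violation bound and leaves the regret bound unchanged.

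We ask whether the same is true of the best possible regret. If the functions are revealed in full, it is: when minimizers are unique, playing $a_{t-1}^*$ gives regret and violation at most $1+\mathcal D$ for normalized functions, with no Slater condition. With the subgradient feedback of [1], the answer is different.

### 1.1. A motivating example

An operator allocates resources under several service requirements, and its monitor reports only the requirement that is most violated. Suppose that one requirement fluctuates by $\epsilon=D/T$ per round. It can then conceal a second requirement, which determines the optimal allocation, wherever the second is violated by less than $\epsilon$.

A Slater margin $\lambda$ forces the concealed constraint to grow at rate at least $\lambda$ outside its feasible set. The concealed region can therefore have width about $\epsilon/\lambda$. The benchmark can cross this region once every $1/\lambda$ rounds, and random losses cost the operator about $(\epsilon/\lambda)\sqrt{1/\lambda}$ per crossing. This informal count suggests a regret of $D/\sqrt\lambda$. We prove that this is the right order.

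### 1.2. Contributions

The following statements concern deterministic learners with $q$ constraint queries per round. The feedback of [1] is the case $q=1$.

1. **The minimax regret.** For $d\ge3q$, $q\lambda\le1/8$ and $1\le D\le T$, every learner has worst-case regret $\Omega(\min\{D\sqrt{d/(q\lambda)},\sqrt{TD}\})$ (Theorem 3). We attain the first term up to logarithms, without knowing $\lambda$ (Theorem 1). Thus the regret bound of [1] is optimal when $\lambda\le dD/T$. For larger margins it can be improved by the factor $\sqrt{\lambda T/(dD)}$ and no more, up to logarithms.

2. **The cost of an unknown drift.** A learner that knows $\lambda\in(0,1/(8q)]$ but not the drift can have violation $\tilde O(\sqrt d(1+\mathcal D))$ and regret $\tilde O(\sqrt d(1+\mathcal D)/(q\lambda))$ (Theorem 2). In the range stated in Corollary 2, this violation guarantee forces the change from $(q\lambda)^{-1/2}$ to $(q\lambda)^{-1}$ (Theorem 4).

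3. **An impossibility result.** Remark 6 of [1] chooses $\delta$ from a bound on the drift. Without the Slater condition, every deterministic one-query learner needs such prior knowledge to handle all sublinear drifts, already for $d=2$ (Corollary 3).

Theorems 3 and 4 also cover randomized learners, with $q$ replaced by $O(q+\log T)$ in both hypotheses and conclusions.

Section 2 reviews related work. Section 3 gives the model and the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related work

Without constraints, tuned gradient descent has dynamic regret $O(\sqrt{TD})$ [2]. Zhang et al. [3] attain this rate without knowing $D$ and prove a matching lower bound. Their lower bound concerns arbitrary comparators, so it does not apply to per-slot minimizers. For these, Yang et al. [4] obtain bounds linear in the drift from full information, or from smoothness with gradients that vanish at the minimizers.

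Long-term constraints were studied by Mahdavi et al. [5], and the queue update of [1] comes from [6,7]. Dynamic bounds similar to those of [1] appear in [8,9]. Sinha and Vaze [10] obtained static regret and violation $\tilde O(\sqrt T)$ without the Slater condition. Dynamic extensions are due to Lekeufack and Jordan [11] and to Supantha and Sinha [12]. Table 1 compares the closest results.

**Table 1.** Bounds for drift at most $D\ge1$. The last two rows use $0<q\lambda\le1/8$.

| Ref. | Constraint feedback | Uses $D$ | Regret | Violation |
|---|---|---|---|---|
| [1], fixed margin | one query | yes | $O(\sqrt{TD})$ | $O(\sqrt{TD})$ |
| [1], no margin | one query | yes | $O(\sqrt{TD})$ | $O(T^{3/4}D^{1/4})$ |
| [11] | gradients | yes | $O(\sqrt{TD})$ | $\tilde O(\sqrt{TD})$ |
| [12] | exact projection | no | $O(\sqrt{TD})$ | $O(\sqrt{TD})$ |
| [12] | gradients | no | $O(D\sqrt T)$ | $O(T^{3/4}+\sqrt{TD})$ |
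| Theorem 1 | $q$ queries | yes | $\tilde O(D\sqrt{d/(q\lambda)})$ | $\tilde O(D\sqrt d)$ |
| Theorem 2 | $q$ queries | no, uses $\lambda$ | $\tilde O(D\sqrt d/(q\lambda))$ | $\tilde O(D\sqrt d)$ |

Margin-dependent lower bounds of order $\sqrt T/\lambda$ are known for Markov decision processes with stochastic constraints; see [13] and its references. They rely on noisy observations and on a restriction of the violation. Theorem 3 uses neither. We know of no earlier lower bound that exhibits the margin in the model of [1].

Our algorithm combines several known tools.

- The Steiner point of a work function, and the truncation argument for its movement, come from convex body chasing [14,15,16]. Chasing was applied to dynamic regret in [17], and to static constrained OCO with fully revealed sets in [18].
- Lemma 2 uses a change of measure in the manner of [19].
- The weights follow the multi-rate Prod rule [20], with surrogates centered at a common point as in MetaGrad [21].
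- Spending negative regret on a geometrically increasing emphasis on feasibility parallels the exponential potential of [10].

The lower bounds use the classical hard function for first-order methods [22,23]. Here it serves to conceal a second constraint, which determines the benchmark.

## 3. Problem statement and new algorithm

### 3.1. OCO with long-term constraints

There are $T\ge3$ rounds. Round $t$ has a loss $l_t$ and constraints $h_{t,1},\dots,h_{t,m}$. We write $h_t=\max_k h_{t,k}$ and $x^\pm=\max(\pm x,0)$. All norms are Euclidean.

**Assumption 1.** The set $\mathcal A\subset\mathbb R^d$ is compact and convex, with diameter at most one. All losses and constraints are convex and 1-Lipschitz on $\mathbb R^d$, and come with subgradient maps $l_t'$ and $h_{t,k}'$.

**Assumption 2 (Margin $\lambda\ge0$).** For each $t$, some $s_t\in\mathcal A$ satisfies $h_t(s_t)\le-\lambda$.

For $\lambda=0$ this only says that each round is feasible, which we always assume. Our upper bounds allow $s_t$ to vary arbitrarily. Our lower bounds use a single point $s$ known to the learner.

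Fix $a_t^*\in\arg\min\{l_t(a):a\in\mathcal A,\ h_t(a)\le0\}$, and define

$$\mathcal D=\sum_{t=2}^T\|a_t^*-a_{t-1}^*\|,\qquad \mathrm{Reg}=\sum_{t=1}^T\big[l_t(a_t)-l_t(a_t^*)\big],$$

$$\mathrm{Vio}=\max_k\sum_{t=1}^Th_{t,k}(a_t)\ \le\ \mathrm{Vio}^+=\sum_{t=1}^Th_t(a_t)^+.$$

The violation in [1] is $\mathrm{Vio}$. We prove upper bounds for $\mathrm{Vio}^+$ and lower bounds for $\mathrm{Vio}$.

A **$q$-query learner** plays $a_t\in\mathcal A$ and receives $l_t'(a_t)$. It then receives the values and subgradients of the round-$t$ constraints at $q$ points of $\mathcal A$. The first point is $a_t$, and the others are chosen adaptively at no cost.

We use the constants

$$L=2\sqrt{\ln(qT)},\quad P=\sqrt d+L,\quad N=\lceil\log_2T\rceil,\quad \nu=e^{-L^2/2}=(qT)^{-2},\quad \Lambda=2+\frac1{q\lambda},$$

with $1/0=\infty$. Note that $L\ge2$ and $\ln N\le\sqrt N\le L$. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log(qT)$.

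### 3.2. An algorithm based on work functions

Translate so that $0\in\mathcal A$. Let $W$ be continuous on $\mathcal A$, let $\mathcal C\subset\mathcal A$ be nonempty, compact and convex, and put

$$\psi(\xi)=\min_{u\in\mathcal C}\{W(u)+\xi^\top u\}.$$

This function is concave and Lipschitz. For almost every $\xi$, the minimizer $u(\xi)$ is unique and equals $\nabla\psi(\xi)$. For standard Gaussian $\xi$, define

$$\Phi(W,\mathcal C)=\mathbb E\,\psi(\xi),\qquad \mathrm{St}(W,\mathcal C)=\mathbb E\,u(\xi)=\mathbb E[\psi(\xi)\xi]. \tag{1}$$

The last equality is Gaussian integration by parts. By convexity, $\mathrm{St}(W,\mathcal C)\in\mathcal C$.

**Algorithm 1.**

*Input:* at most $N$ parameters $\theta_j\in(0,1/2]$ and a threshold $H\in(0,\infty]$.

*Initialization:* each copy $j$ is active, with $W_j=0$, weight $\omega_j=1$ and queue $Q_j=0$.

In round $t$:

1. Let $\pi$ be the probability vector on active copies with $\pi_j\propto\theta_j\omega_j$. Write $p(\mathcal C)=\sum_j\pi_j\mathrm{St}(W_j,\mathcal C)$. Set $\mathcal C_0=\mathcal A$, play $a_t=p_0=p(\mathcal C_0)$, and receive $g_t=l_t'(a_t)$.

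2. For $i=1,\dots,q$, query the constraints at $p_{i-1}$ and set
$$\mathcal C_i=\{u\in\mathcal C_{i-1}:h_{t,k}(p_{i-1})+h_{t,k}'(p_{i-1})^\top(u-p_{i-1})\le0\ \ \forall k\},\qquad p_i=p(\mathcal C_i).$$

3. For each active $j$, compute
$$v_{t,j}=\sum_{i=1}^q\|\mathrm{St}(W_j,\mathcal C_i)-\mathrm{St}(W_j,\mathcal C_{i-1})\|,\qquad \rho_{t,j}=g_t^\top\big(p_q-\mathrm{St}(W_j,\mathcal C_q)\big).$$
Add $v_{t,j}$ to $Q_j$ and multiply $\omega_j$ by $1+\theta_j\rho_{t,j}/2$. With $y(w)=g_t^\top(w-p_q)$, replace $W_j$ by
$$u\mapsto\min_{w\in\mathcal C_q}\Big\{W_j(w)+\frac{\theta_j}{8L}\big(y(w)+\theta_j|y(w)|\big)+P\|u-w\|\Big\}.$$

4. If some active copies have $Q_j\ge H$, retire them and add one to each remaining weight.

Every $\mathcal C_i$ contains $a_t^*$, so these sets are nonempty.

**Remark 1.** The queues record the movement caused by the constraints. The term $\theta_j|y|$ puts a kink in the linearized loss. This kink absorbs the second-order error that usually produces a term $\sqrt T$. The algorithm evaluates Gaussian integrals exactly, and we make no claim about its running time.

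## 4. Algorithm analysis

We first bound the effect of each update on $\Phi$.

**Lemma 1 (Cutting).** If $W$ is $P$-Lipschitz and $\mathcal C'\subset\mathcal C$, then
$$\|\mathrm{St}(W,\mathcal C')-\mathrm{St}(W,\mathcal C)\|\le L\big[\Phi(W,\mathcal C')-\Phi(W,\mathcal C)\big]+\frac{2P}{qT}.$$

*Proof.* Let $\Delta(\xi)$ be the increase in $\psi(\xi)$ caused by the cut. Then $0\le\Delta\le P+\|\xi\|$, so $(\mathbb E\Delta^2)^{1/2}\le2P$. Take a unit vector $e$ and put $Z=e^\top\xi$. By (1), the displacement in direction $e$ is
$$\mathbb E[Z\Delta]\le L\,\mathbb E\Delta+\mathbb E[(Z-L)^+\Delta].$$
We have $\mathbb E[((Z-L)^+)^2]\le e^{-L^2/2}=\nu$. By Cauchy–Schwarz, the last term is at most $2P\sqrt\nu$. □

**Lemma 2 (Kinked loss).** Let $0<\theta\le1/2$, $\eta=\theta/(8L)$, $\|g\|\le1$ and $p\in\mathcal A$. Put $y(u)=g^\top(u-p)$ and $\bar y=y(\mathrm{St}(W,\mathcal C))$. Then
$$\Phi\big(W+\eta(y+\theta|y|),\mathcal C\big)-\Phi(W,\mathcal C)\ge\eta\Big(\bar y+\frac\theta2|\bar y|\Big)-\nu.$$

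*Proof.* Set $c_\pm=\eta(1\pm\theta)$, so that the added function is $\max(c_-y,c_+y)$. For fixed $\xi$, the function
$$\chi(c)=\min_{u\in\mathcal C}\{W(u)+\xi^\top u+c\,y(u)\}$$
is concave, with supergradient $Y_1=y(u(\xi+c_+g))$ at $c_+$. Hence $\chi(c)-\chi(0)\ge cY_1$ for $0\le c\le c_+$. The new minimum is at least $\max(\chi(c_-),\chi(c_+))$, so it exceeds $\chi(0)$ by at least
$$c_+Y_1^+-c_-Y_1^-. \tag{2}$$

Let $Y_0=y(u(\xi))$. The Gaussian laws of $\xi$ and $\xi+c_+g$ have means at distance at most $c_+\le3\theta/(16L)$. Under either law, its log density ratio to the other is at most $c_+L+c_+^2/2\le\theta/4$, except with probability at most $\nu$. Since $|y|\le1$,
$$\mathbb EY_1^+\ge e^{-\theta/4}\,\mathbb EY_0^+-\nu,\qquad \mathbb EY_1^-\le e^{\theta/4}\,\mathbb EY_0^-+\nu.$$
For $\theta\le1/2$ we have $(1+\theta)e^{-\theta/4}\ge1+\theta/2$ and $(1-\theta)e^{\theta/4}\le1-\theta/2$. The expectation of (2) is therefore at least
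$$\eta\Big(\mathbb EY_0+\frac\theta2\mathbb E|Y_0|\Big)-2\eta\nu.$$
Finally, $\mathbb EY_0=\bar y$, $\mathbb E|Y_0|\ge|\bar y|$ and $2\eta\le1$. □

**Lemma 3 (Relaxation).** The function $W^\circ(u)=\min_{w\in\mathcal C}\{W(w)+P\|u-w\|\}$ is $P$-Lipschitz, and $\Phi(W^\circ,\mathcal A)\ge\Phi(W,\mathcal C)-\nu$.

*Proof.* A minimum of $P$-Lipschitz functions is $P$-Lipschitz. For $u\in\mathcal A$ and $w\in\mathcal C$,
$$W(w)+P\|u-w\|+\xi^\top u\ge W(w)+\xi^\top w-(\|\xi\|-P)^+.$$
Gaussian concentration gives $\mathbb E(\|\xi\|-P)^+\le\int_L^\infty e^{-x^2/2}dx\le\nu$. □

For round $t$, define
$$r_t=g_t^\top(p_q-a_t^*)\in[-1,1],\qquad v_t=\sum_{j\text{ active}}v_{t,j}.$$
The next lemma takes the place of the drift-plus-penalty inequality of [1].

**Lemma 4 (Potential inequality).** Let $I$ be an interval of rounds that starts at round 1 or just after a retirement. If copy $j$ is active in every round of $I$, then
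$$\sum_{t\in I}v_{t,j}+\frac{\theta_j}8\sum_{t\in I}(r_t-\theta_j|r_t|)\le LP(\mathcal D+3). \tag{3}$$
Moreover, $v_{t,j}\le3LP$ in each round.

*Proof.* Write $\theta=\theta_j$, $\eta=\theta/(8L)$ and $\rho_t=\rho_{t,j}$. Let $W^t$ be the function $W_j$ at the start of round $t$, and put $a_{T+1}^*=a_T^*$. Since $W^t$ is $P$-Lipschitz,
$$0\le\Gamma_t:=W^t(a_t^*)-\Phi(W^t,\mathcal A)\le P+\sqrt d.$$
Taking $w=a_t^*$ in Step 3 gives
$$W^{t+1}(a_{t+1}^*)-W^t(a_t^*)\le-\eta(r_t-\theta|r_t|)+P\|a_{t+1}^*-a_t^*\|.$$
Lemma 1, applied $q$ times and followed by Lemmas 2 and 3, gives
$$\Phi(W^{t+1},\mathcal A)-\Phi(W^t,\mathcal A)\ge\frac{v_{t,j}-2P/T}{L}-\eta\Big(\rho_t-\frac\theta2|\rho_t|\Big)-2\nu.$$
Subtract and sum over $I$. The terms $\Gamma_t$ telescope, so the left side of (3), divided by $L$, is at most
$$P+\sqrt d+P\mathcal D+\frac{2P}L+2T\nu+\eta\sum_{t\in I}\Big(\rho_t-\frac\theta2|\rho_t|\Big). \tag{4}$$

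The choice of $\pi$ gives $\sum_i\theta_i\omega_i\rho_{t,i}=0$, so Step 3 preserves the total active weight. With the additions of Step 4, this total never exceeds $N^2$. Also, $\omega_j\ge1$ at the start of $I$. Using $\rho_t^2\le|\rho_t|$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\frac\theta2\sum_{t\in I}\Big(\rho_t-\frac\theta2|\rho_t|\Big)\le2\ln N.$$
The last term of (4) is thus at most $\ln N/(2L)\le1/2$. Since $2P/L\le P$ and $\sqrt d+2T\nu+1/2\le P$, we obtain (3).

Finally, $\Phi(W^t,\mathcal C_q)\le W^t(a_t^*)$. Lemma 1 therefore gives $v_{t,j}\le L\Gamma_t+2P/T\le3LP$. □

The Slater condition enters only through the following lemma. It limits how far the learner can outperform the benchmark in a single round.

**Lemma 5 (Role of the margin).** In each round,
$$h_t(a_t)^+\le v_t,\qquad l_t(a_t)-l_t(a_t^*)\le r_t+v_t.$$
If $\lambda>0$, then also $r_t^-\le\Lambda v_t$.

*Proof.* By the triangle inequality, $\sum_i\|p_i-p_{i-1}\|\le v_t$. Since $p_i\in\mathcal C_i$, we have $h_t(p_{i-1})\le\|p_i-p_{i-1}\|$, which gives the first claim. The second follows from convexity and $\|p_q-a_t\|\le v_t$.

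For $a\in\mathcal A$ and $\beta=h_t(a)^+$, the point $(\lambda a+\beta s_t)/(\lambda+\beta)$ is feasible and lies within $\beta/\lambda$ of $a$. Optimality of $a_t^*$ gives
$$l_t(a_t^*)\le l_t(a)+h_t(a)^+/\lambda. \tag{5}$$
One of the $q$ query points satisfies $h_t\le v_t/q$, and it lies within $v_t$ of $a_t$. Applying (5) there yields $l_t(a_t^*)-l_t(a_t)\le v_t+v_t/(q\lambda)$. Together with the second claim, this gives $r_t\ge-\Lambda v_t$. □

### 4.1. Performance with a known drift bound

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $\mathcal D\le D$. Put $G=LP(D+3)$. Run Algorithm 1 with $\theta_j=2^{-j}$ for $j=1,\dots,N$, and $H=3G$. Then
$$\mathrm{Vio}^+\le4NG,\qquad \mathrm{Reg}\le(4N+32)G+24\sqrt{G\min\{T,\,4N\Lambda G\}}.$$
These parameters do not depend on $\lambda$.

*Proof.* If copy $j$ retires at the end of round $t_0$, then (3) gives
$$\sum_{t\le t_0}(r_t-\theta_j|r_t|)\le-16G/\theta_j. \tag{6}$$
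The left side is at least $-3T/2$, while $1/\theta_N\ge T$. Hence copy $N$ never retires, and the algorithm is defined in every round.

Each queue ends at a value of at most $3G+3LP\le4G$. Thus $\sum_tv_t\le4NG$, and Lemma 5 gives the violation bound.

We next show that, for every $i\le N$,
$$\sum_{t=1}^T(r_t-\theta_i|r_t|)\le8G/\theta_i. \tag{7}$$
If copy $i$ never retires, this follows from (3). Otherwise, let $J\ge i$ be the largest index that retires, say after round $t_0$. Copy $J+1$ never retires, so
$$\sum_{t>t_0}(r_t-\theta_{J+1}|r_t|)\le8G/\theta_{J+1}=16G/\theta_J.$$
Add (6) with $j=J$. Since $\theta_i\ge\theta_J>\theta_{J+1}$, the left side of (7) is at most zero.

Put $R=\sum_tr_t$ and $X=\sum_tr_t^-$. Since $|r_t|=r_t+2r_t^-$, inequality (7) implies
$$R\le16G/\theta_i+4\theta_iX.$$
If $X\le16G$, take $i=1$. Otherwise $2^{-N}\le\sqrt{G/X}<1/4$, and we can take $\theta_i\in[\sqrt{G/X},2\sqrt{G/X}]$. In both cases $R\le32G+24\sqrt{GX}$. Lemma 5 gives $X\le\min\{T,4N\Lambda G\}$ and $\mathrm{Reg}\le R+4NG$. □

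### 4.2. Performance with a known Slater margin

**Theorem 2.** Suppose that Assumptions 1 and 2 hold with $\lambda>0$. Run Algorithm 1 with one copy, $\theta=1/\Lambda$ and $H=\infty$. Whatever the drift,
$$\mathrm{Vio}^+\le2LP(\mathcal D+3),\qquad \mathrm{Reg}\le16\Lambda LP(\mathcal D+3).$$

*Proof.* By Lemma 5, $r_t-\theta|r_t|\ge\frac12r_t^+-\frac32\Lambda v_t$. Substitution in (3) gives
$$\frac{13}{16}\sum_tv_t+\frac1{16\Lambda}\sum_tr_t^+\le LP(\mathcal D+3).$$
Both bounds now follow from Lemma 5. □

## 5. Lower bounds

### 5.1. Common setup

Let $\mathcal A$ be the ball of radius $1/2$ about the origin, and let $s=(1/2,0,\dots,0)$. Call an instance **$\lambda$-regular** if it satisfies Assumption 1, has one constraint per round, has unique per-slot minimizers, and satisfies $h_t(s)\le-\lambda$ for all $t$.

The learner may know all parameters and the point $s$. It may also see the whole function $l_t$ after playing. Define
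$$b=\begin{cases}q&\text{for deterministic learners},\\ 4q+\lceil24\ln(40T)\rceil&\text{for randomized learners}.\end{cases}$$
In the randomized case, $100\le b\le118qT$, and hence
$$T^2e^{-b/8}\le\frac1{64000\,qT}\le\frac1{500\,b}. \tag{8}$$

For $\tau\in\{\pm1\}^b$, define the **mask** $M_\tau(z)=\max_j\tau_jz_j$ on $\mathbb R^b$. Its reported subgradient is $\tau_je_j$, where $j$ is the smallest maximizing index. We say that the mask **holds** if $M_\tau\ge0$ at all $q$ query points.

**Lemma 6.** For every deterministic procedure making $q$ adaptive queries, the mask holds for some $\tau$. For a randomized procedure and an independent uniform $\tau$, it holds with probability at least $1-e^{-b/8}$.

*Proof.* To answer a query $z$, scan the coordinates in decreasing order of $|z_j|$, breaking ties by index. Inspect $\tau_j$ at each step, and stop at the first $j$ with $\tau_jz_j\ge0$. If the scan stops, this $j$ is the smallest maximizing index. The value is then nonnegative, and the answer depends only on inspected signs.

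Call the first inspection of a sign a *success* if $\tau_j=\operatorname{sign}(z_j)$, where $\operatorname{sign}(0)=1$. A success stops the scan.

In the deterministic case, choose each sign at its first inspection to be a success. Each query fixes at most one new sign. Since $b=q$, all $q$ scans stop.

In the randomized case, the success indicators are independent fair bits. At the first scan that does not stop, all $b$ signs have been inspected, with fewer than $q\le b/4$ successes. By Hoeffding's inequality, this has probability at most $e^{-b/8}$. □

Both constructions use coordinates $z\in(\mathbb R^b)^\gamma$, for an integer $\gamma$ chosen below. Round $t$ uses group number $t\bmod\gamma$, denoted by $z^{(t)}$, and a sign vector $\tau_t$.

Split the rounds into blocks of length $\gamma$. Let $\zeta_t$ be constant on each block, with $\zeta_t^{(t)}=-\tau_t$ and with zeros in groups that the last block does not use. Then
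$$M_{\tau_t}(\zeta_t^{(t)})=-1,\qquad\|\zeta_t\|\le\sqrt{\gamma b},\qquad\sum_{t\ge2}\|\zeta_t-\zeta_{t-1}\|\le2T\sqrt{b/\gamma}. \tag{9}$$

Each constraint will have the form
$$h_t=\text{linear term}+\max\{\text{mask term},\ \text{hidden term}\}.$$
Let $\hat h_t$ be the same function without the hidden term. In the **masked run**, we simulate the learner on $(l_t,\hat h_t)$. For a deterministic learner, we choose $\tau_t$ round by round using Lemma 6. For a randomized learner, we draw the $\tau_t$ independently and uniformly. The hidden terms are defined afterwards and may depend on all the signs.

The hidden term will be strictly smaller than the mask term at every point of $\mathcal A$ where the mask is nonnegative. At those points, $h_t$ reports the same value and subgradient as $\hat h_t$. By induction on the queries, *the real run equals the masked run whenever all masks hold*. This event is certain in the deterministic case. In the randomized case, it fails with probability at most $Te^{-b/8}$.

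### 5.2. Regret when the drift bound is known

**Theorem 3.** Let $d\ge3b$, $0\le\lambda\le1/(8b)$ and $1\le D\le T$. For every $q$-query learner, there is a $\lambda$-regular instance with $\mathcal D\le D$ on which
$$\mathbb E\,\mathrm{Reg}\ge\frac1{400}\min\Big\{D\sqrt{\frac d{b\lambda}},\ \sqrt{TD}\Big\}.$$
No restriction is placed on the learner's violation.

*Proof.* **Parameters.** Set
$$\kappa=\Big\lfloor\min\Big\{\frac d3,\frac TD\Big\}\Big\rfloor,\quad n=\Big\lfloor\min\Big\{\frac1{8b\lambda},\frac T{D\kappa}\Big\}\Big\rfloor,\quad\gamma=\Big\lceil\frac\kappa b\Big\rceil,\quad\mu=\frac1{8nb},\quad w=\frac{Dn\sqrt\kappa}{7T}.$$
Then $\kappa,n\ge1$, $\lambda\le\mu\le1/8$ and $w\sqrt\kappa\le1/7$. Each floor loses a factor of at most two, and $8b\lambda\le1$, so
$$\frac1{96}\min\Big\{\frac d{b\lambda},\frac TD\Big\}\le n\kappa\le\frac TD. \tag{10}$$
Since $1+\kappa+\gamma b\le2\kappa+b\le d$, we can write $a=(x,y,z)\in\mathbb R\times\mathbb R^\kappa\times(\mathbb R^b)^\gamma$. The benchmark is zero in any remaining coordinates. Let $y^{(t)}$ be coordinate number $t\bmod\kappa$ of $y$.

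**Construction.** Draw independent uniform signs $\sigma_1,\dots,\sigma_T$. Split the rounds into periods of length $n\kappa$, the last possibly shorter. The vector $y_t^*$ is constant on each period. Each of its coordinates equals $-w$ times the sign of the sum of the $\sigma_t$ over the rounds of that period which use the coordinate. Define
$$a_t^*=(0,\ y_t^*,\ 20\mu w\,\zeta_t),\qquad l_t(a)=\tfrac12\big(|x|+\sigma_ty^{(t)}\big),$$
$$h_t(a)=-4\mu\big(x+\sigma_ty^{(t)}\big)+\max\Big\{6\mu w+\tfrac12M_{\tau_t}(z^{(t)}),\ \ 4\mu\sigma_t(y_t^*)^{(t)}+\mu w\|a-a_t^*\|\Big\}.$$

**Validity.** By (9) and $\gamma\le\kappa$, we have $\|a_t^*\|\le w\sqrt\kappa+\frac52w\sqrt\kappa\le\frac12$. The two branches of $h_t$ have Lipschitz constants at most $\sqrt{32\mu^2+1/4}$ and $4\sqrt2\mu+\mu w$. Both are below one, as is the Lipschitz constant of $l_t$.

On $\mathcal A$, the hidden term is at most $5\mu w$. It is therefore strictly dominated wherever the mask is nonnegative. In particular, $h_t(s)=-2\mu+6\mu w\le-\lambda$.

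At $a_t^*$, the mask term is $-4\mu w$, which does not exceed the hidden term. Hence $h_t(a_t^*)=0$. Every feasible $a$ satisfies
$$2l_t(a)\ge x+\sigma_ty^{(t)}\ge2l_t(a_t^*)+\frac w4\|a-a_t^*\|.$$
Thus $a_t^*$ is the unique per-slot minimizer. By (9) and $\gamma\ge\kappa/b$, its drift is at most
$$\frac T{n\kappa}\cdot2w\sqrt\kappa+40\mu wT\frac b{\sqrt\kappa}=\frac{7wT}{n\sqrt\kappa}=D.$$

**Regret.** In the masked run, $a_t$ is independent of $\sigma_t$, so $\mathbb E\,l_t(a_t)\ge0$.

There are at least $T/(2n\kappa)$ complete periods, and an incomplete period gives the benchmark a nonpositive total loss. A sum of $n$ independent signs has expected absolute value at least $\sqrt{n/2}$ [24]. Therefore
$$-\mathbb E\sum_tl_t(a_t^*)\ge\frac T{2n\kappa}\cdot\kappa\cdot\frac w2\sqrt{\frac n2}=\frac{D\sqrt{n\kappa}}{28\sqrt2}.$$
By (10), this is at least $1/388$ times the minimum in the statement, and that minimum is at least one.

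For a deterministic learner, the real run is the masked run. For a randomized learner, the total losses of the two runs differ by at most $T$. By (8), their expectations differ by at most $1/50000$, which is less than $1/388-1/400$. Some fixed choice of all the signs therefore gives the claimed bound. □

### 5.3. Regret when the drift is unknown

A learner that does not know the drift should still have small violation when the drift happens to be small. The next theorem gives the cost of this requirement.

**Theorem 4.** Let $d\ge b+1$, $0\le\lambda\le1/8$ and $1\le D\le T$, and put
$$K=\frac1{16}\min\Big\{\frac{D\sqrt d}b,\ \sqrt{\frac{TD}b}\Big\}.$$
Suppose that a $q$-query learner has $\mathbb E\,\mathrm{Vio}\le K/2$ on every $\lambda$-regular instance with $\mathcal D\le1$. Then there is a $\lambda$-regular instance with $\mathcal D\le D$ and a fixed linear loss on which
$$\mathbb E\,\mathrm{Reg}\ge\frac1{10}\min\{T,\ K/\lambda\}.$$

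*Proof.* Set
$$\gamma=\lfloor\min\{(d-1)/b,\ T/D\}\rfloor,\qquad\epsilon=K/T,\qquad\mu=\max\{\lambda,\epsilon\}.$$
Since $\gamma\ge\frac14\min\{d/b,T/D\}$,
$$\epsilon\le\frac D{8T}\sqrt{\frac\gamma b}\le\frac18. \tag{11}$$
Write $a=(x,z)$ and let $l_t(a)=x$. For each $\beta\in(0,\epsilon]$, define an instance by
$$a_t^*=\Big(\frac{\epsilon-\beta}{4\mu},\ 2\beta\zeta_t\Big),$$
$$h_t(a)=-4\mu x+\max\Big\{\epsilon+\tfrac12M_{\tau_t}(z^{(t)}),\ \ \epsilon-\beta+\tfrac\beta2\|a-a_t^*\|\Big\}.$$

Both components of $a_t^*$ have norm at most $1/4$, so $a_t^*\in\mathcal A$. The function $h_t$ is 1-Lipschitz. Its hidden term is below $\epsilon$ on $\mathcal A$, and $h_t(s)=-2\mu+\epsilon\le-\lambda$.

At $a_t^*$, both terms of the maximum equal $\epsilon-\beta$, so $h_t(a_t^*)=0$. The hidden term forces every other feasible point to have a larger $x$. The instance is therefore $\lambda$-regular. By (9) and (11), its drift is at most $D\beta/(2\epsilon)$.

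The masked run does not depend on $\beta$. Let $V$ be the violation on the instance with $\beta=\epsilon/D$, whose drift is at most one. Let $R$ be the regret on the instance with $\beta=\epsilon$, whose drift is at most $D$ and whose benchmark has loss zero. Use the same signs and the same random bits in both runs. When all masks hold, the plays coincide and
$$V\ge\sum_t(\epsilon-4\mu x_t)=K-4\mu R.$$
In every case, $V+4\mu R\ge-5T/4\ge K-2T$. Using (8) and $K\ge1/(16b)$, we obtain
$$\mathbb E[V+4\mu R]\ge K-\frac1{250b}\ge0.9K.$$
Since $\mathbb EV\le K/2$, it follows that $\mathbb ER\ge K/(10\mu)$. Now fix the signs, and note that $K/\mu=\min\{T,K/\lambda\}$. □

### 5.4. Performance characterisation

**Corollary 1 (Known drift bound).** Let $d\ge3q$, $0\le q\lambda\le1/8$ and $1\le D\le T$. Under Assumptions 1 and 2 with $\mathcal D\le D$, the minimax regret of deterministic $q$-query learners on the worst decision set is
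$$\tilde\Theta\Big(\min\Big\{D\sqrt{d/(q\lambda)},\ \sqrt{TD}\Big\}\Big).$$

*Proof.* Theorem 3 gives the lower bound, and Theorem 1 gives the first upper bound. Gradient descent with step size $\sqrt{D/T}$ has regret $O(\sqrt{TD})$ against every sequence of drift at most $D$ [2], which gives the second. □

The margin and the number of queries enter this rate only through their product. Within the stated range, doubling the queries compensates for halving the margin.

**Corollary 2 (Unknown drift).** Let $d\ge3q$, $0<q\lambda\le1/8$ and $384qL^2\le D\le qT/d$. Consider deterministic $q$-query learners with $\mathrm{Vio}\le8LP$ on all instances of margin $\lambda$ and drift at most one. Their minimax regret at drift $D$, on the worst decision set, is
$$\tilde\Theta\big(\min\{T,\ D\sqrt d/(q\lambda)\}\big).$$

*Proof.* The learner of Theorem 2 belongs to this class, and regret never exceeds $T$. For the lower bound, the range of $D$ and $P\le\frac32L\sqrt d$ give $K=D\sqrt d/(16q)\ge16LP$. Theorem 4 therefore applies. □

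For example, take $d=3$, $q=1$, $D=T^{1/2}$ and $\lambda=T^{-1/3}$. The tuned bound of [1] is $T^{3/4}$. Up to logarithms, the optimal regret is $T^{2/3}$ in Corollary 1 and $T^{5/6}$ in Corollary 2.

**Corollary 3 (No margin and unknown drift).** Fix $d\ge2$ and a deterministic one-query learner for each horizon $T$. There is a sequence of $0$-regular instances with $\mathcal D=o(T)$ on which
$$\limsup_{T\to\infty}\frac{\max\{\mathrm{Reg},\mathrm{Vio}\}}T>0.$$

*Proof.* Let $B(T)$ be the larger of $1$ and the supremum of $\mathrm{Vio}$ over $0$-regular instances of drift at most one. If $B(T)$ is not $o(T)$, these instances prove the claim. Otherwise, take $D=32B(T)=o(T)$. For large $T$, we have $K\ge D/16=2B(T)$, so Theorem 4 gives regret at least $T/10$. □

**Remark 2.** Any known constant margin $\lambda\in(0,1]$ removes this obstruction. For $S$-Lipschitz convex losses, the one-gradient method of [3] has dynamic regret $O(S\sqrt{T(1+\mathcal D)})$ without knowing $\mathcal D$. Apply it to $l_t+2h_t^+/\lambda$. By (5), the regret on these functions bounds both $\mathrm{Reg}$ and $\mathrm{Vio}^+/\lambda$. Both are then sublinear whenever the drift is.

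## 6. Conclusion

The regret bound of [1] does not involve the Slater margin, but the optimal regret under the same feedback does. For deterministic one-query learners in fixed dimension $d\ge3$, with a known drift bound $D\in[1,T]$ and $\lambda\le1/8$, it is $\min\{D/\sqrt\lambda,\sqrt{TD}\}$ up to logarithms. Requiring small violation on almost static instances changes the rate to $\min\{D/\lambda,T\}$ in the range of Corollary 2.

We have not determined the logarithmic factors, and our algorithm is far more expensive than a virtual-queue update. Our lower bounds for randomized learners also need dimension at least of order $q+\log T$. Whether randomization improves the exponent of $\lambda$ in fixed dimension remains open.

## References

[1] X. Ding, L. Chen, P. Zhou, Z. Xu, S. Wen, J.C.S. Lui, H. Jin, Dynamic online convex optimization with long-term constraints via virtual queue, Inf. Sci. 577 (2021) 140–161.

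[2] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, ICML, 2003.

[3] L. Zhang, S. Lu, Z.-H. Zhou, Adaptive online learning in dynamic environments, NeurIPS, 2018.

[4] T. Yang, L. Zhang, R. Jin, J. Yi, Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient, ICML, 2016.

[5] M. Mahdavi, R. Jin, T. Yang, Trading regret for efficiency: online convex optimization with long term constraints, J. Mach. Learn. Res. 13 (2012) 2503–2528.

[6] M.J. Neely, H. Yu, Online convex optimization with time-varying constraints, arXiv:1702.04783, 2017.

[7] H. Yu, M.J. Neely, X. Wei, Online convex optimization with stochastic constraints, NeurIPS, 2017.

[8] X. Cao, K.J.R. Liu, Online convex optimization with time-varying constraints and bandit feedback, IEEE Trans. Autom. Control 64 (2019) 2665–2680.

[9] X. Yi, X. Li, L. Xie, K.H. Johansson, Distributed online convex optimization with time-varying coupled inequality constraints, IEEE Trans. Signal Process. 68 (2020) 731–746.

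[10] A. Sinha, R. Vaze, Optimal algorithms for online convex optimization with adversarial constraints, NeurIPS, 2024.

[11] J. Lekeufack, M.I. Jordan, An optimistic algorithm for online convex optimization with adversarial constraints, arXiv:2412.08060, 2024.

[12] S. Supantha, A. Sinha, Universal dynamic regret and constraint violation bounds for constrained online convex optimization, arXiv:2510.01867, 2025.

[13] Q. Zuo, F.E. Stradi, Toward optimal regret in adversarial MDPs with stochastic hard constraints, arXiv:2610.12153, 2026.

[14] S. Bubeck, B. Klartag, Y.T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, SODA, 2020.

[15] M. Sellke, Chasing convex bodies optimally, SODA, 2020.

[16] C.J. Argue, A. Gupta, G. Guruganesh, Z. Tang, Chasing convex bodies with linear competitive ratio, SODA, 2020.

[17] S. Bubeck, Y. Li, H. Luo, C.-Y. Wei, Improved path-length regret bounds for bandits, COLT, 2019.

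[18] D. Sarkar, A. Chakrabartty, Nested convex-body chasing for online optimization with evolving feasible sets, arXiv:2608.29074, 2026.

[19] J. Abernethy, Y.H. Jung, C. Lee, A. McMillan, A. Tewari, Online learning via the differential privacy lens, NeurIPS, 2019.

[20] P. Gaillard, G. Stoltz, T. van Erven, A second-order bound with excess losses, COLT, 2014.

[21] T. van Erven, W.M. Koolen, MetaGrad: multiple learning rates in online learning, NeurIPS, 2016.

[22] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[23] G. Braun, C. Guzmán, S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, IEEE Trans. Inf. Theory 63 (2017) 4709–4724.

[24] S.J. Szarek, On the best constants in the Khinchin inequality, Studia Math. 58 (1976) 197–208.
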